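# Tensor product designs of quasi-optimal rank in fluorescence tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data in fluorescence optical tomography form an operator that maps sources to detector readings. Model reduction methods first restrict this operator to finitely many sources and detectors, and then give up the tensor product structure to reach the rank $N$ of the truncated singular value decomposition at accuracy $\delta$. We show that a pure tensor product already attains this rank, up to a constant. For smooth domains and coefficients in dimension $d=2,3$, suitably chosen $K_1$ sources and $K_2$ detectors determine the data of every concentration in the unit ball of $L^2$ to accuracy $\delta$, provided that $K_1K_2\gtrsim N$ and $\min(K_1,K_2)\gtrsim|\log\delta|^{d+1}$. In particular, $O(\sqrt N)$ sources and detectors suffice, which is optimal. Noise is amplified by at most a power of $1/\delta$, and every design with $O(\sqrt N)$ sources and detectors must lose such a power. For homogeneous media in three dimensions and concentrations supported away from the boundary, we determine all pairs $(K_1,K_2)$ that admit polynomial stability, up to constants.

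## 1. Introduction

Fluorescence optical tomography seeks a concentration $c\in L^2(\Omega)$ from boundary measurements of the form
$$
\langle \mathcal T(c)q,p\rangle=M_c(q,p):=\int_\Omega c\;\mathcal Uq\;\mathcal Vp\,dx. \tag{1.1}
$$
Here $q$ is a source and $p$ a detector on $\Gamma=\partial\Omega$, while $\mathcal U$ and $\mathcal V$ solve diffusion equations at the excitation and emission wavelengths. We use the setting of Dölz, Egger and Schlottbom [8], in which $q,p\in H^1(\Gamma)$ and the data are measured in the Hilbert–Schmidt norm
$$
\|\mathcal T(c)\|_{\mathbb{HS}}^2=\sum\nolimits_{j,l}M_c(y_j,z_l)^2, \tag{1.2}
$$
with orthonormal bases $\{y_j\}$, $\{z_l\}$ of $H^1(\Gamma)$. We denote by $N(\delta)$ the number of singular values of $\mathcal T$ exceeding $\delta$. This is the least rank of an approximation with error at most $\delta$.

### 1.1. Tensor product designs

A *design of size $(K_1,K_2)$* is a pair of subspaces of $H^1(\Gamma)$, spanned by at most $K_1$ sources and $K_2$ detectors. Let $\mathcal Q$ be the associated tensor product projection in data space. Thus $\|\mathcal Q\mathcal T(c)\|_{\mathbb{HS}}$ is given by (1.2) with orthonormal bases of the two subspaces. We call the design *$(\delta,\Lambda)$-complete* if
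$$
\|\mathcal T(c)\|_{\mathbb{HS}}\le \Lambda\,\|\mathcal Q\mathcal T(c)\|_{\mathbb{HS}}+\delta\,\|c\|_{L^2(\Omega)}\qquad\text{for all } c. \tag{1.3}
$$
Such a design provides a certified reduced model. Indeed, if $\Pi$ is the orthogonal projection onto the span of the products $\mathcal Uy_j\,\mathcal Vz_l$ of the design, then $\|\mathcal T-\mathcal T\Pi\|\le\delta$. Consequently,
$$
K_1K_2\ge N(\delta). \tag{1.4}
$$
The constant $\Lambda$ measures how errors in the recorded data affect the full data.

In [8], the sources and detectors are the $K$ leading singular vectors of $\mathcal U$ and $\mathcal V$, and the estimates given there lead to $K\simeq\delta^{-2(d-1)/3}$. Since $K^2$ is much larger than $N(\delta)$, the tensor product is then replaced by a hyperbolic cross and recompressed. We ask whether the product structure is really responsible for the excess: *can a better choice of sources and detectors attain (1.4) up to a constant?*

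For the abstract factorizations $\mathcal T(c)=\mathcal V'\mathcal D(c)\,\mathcal U$ of [8], the answer is no; see Remark 3.6. For the model (1.1), we show that it is yes.

### 1.2. Related work

Optimized illumination and detection patterns have been studied computationally, e.g., in [4, 12]. Chen, Li, Newton and Wright [7] analyze Gaussian tensor product sketches for linearized problems with $P$ unknowns. Their embedding theorem uses $K_1,K_2\gtrsim P$, hence of order $P^2$ data.

For the Calderón problem with conductivities known near an analytic boundary, Alberti, Aroua, Felisi and Santacesaria [1] obtain accuracy $\delta$ from $O(|\log\delta|^{d-1})$ Steklov modes, used both as sources and as detectors. For the linearized Calderón problem with interior perturbations, the optimal rank has order $|\log\delta|^d$ by a result of Sarieddine and Jimenez [14]. The two counts suggest that tensor products are wasteful for $d=3$ in this regime as well.

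On a $P$-dimensional class of sufficiently regular conductivities in dimension $d\ge3$, one random source and $2P+1$ random detectors give uniqueness, and stability with an unquantified constant [2]. Condition (1.3) differs in that it involves no finite-dimensional prior. Theorem 4.1 shows that one source is then not enough if $\Lambda$ is to grow only polynomially.

### 1.3. Contributions and outline of the paper

For smooth domains and coefficients, $d\in\{2,3\}$, and small $\delta$, we prove the following.

- Complete designs with $\Lambda$ polynomial in $1/\delta$ exist whenever $K_1K_2\ge CN(\delta)$ and $\min(K_1,K_2)\ge C|\log\delta|^{d+1}$ (Theorem 3.4). For $K_1=K_2=K$, the optimal order is $K\simeq\sqrt{N(\delta)}\simeq\delta^{-(d-1)/5}$.
- Every complete design satisfies $\Lambda^2(K_1+K_2)\gtrsim N(\delta)$ (Theorem 3.5). The square root reduction therefore cannot be obtained with bounded $\Lambda$.
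- For $d=3$, constant diffusion and absorption, and $c$ supported in a fixed interior subdomain, the conditions $K_1K_2\gtrsim|\log\delta|^3$ and $\min(K_1,K_2)\gtrsim|\log\delta|$ are, up to constants, necessary and sufficient for completeness with polynomial $\Lambda$ (Theorem 4.1).

No relation between the coefficients at the two wavelengths is assumed.

The idea is to construct sources and detectors whose fields are confined, up to tiny errors, to small neighborhoods of boundary patches. On well separated patches the data matrix is then nearly block diagonal, and a diagonal matrix with $st$ diagonal entries can be read with $s$ sources and $t$ detectors. Section 2 provides the localized functions, Section 3 analyzes the designs, and Section 4 treats interior concentrations.

## 2. Localized sources and detectors

### 2.1. Notation and basic assumptions

**Assumption 2.1.** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with $C^\infty$ boundary. For $i\in\{x,m\}$, the coefficients $\kappa_i>0$ and $\mu_i\ge0$ are smooth on $\overline\Omega$, and $\rho_i>0$ is smooth on $\Gamma$.

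This assumption holds throughout. Constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Omega$ and the coefficients. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Gamma)$, and $\|\cdot\|$ for the $L^2$ norm of a function on $\Gamma$ or $\Omega$. The spaces $H^s(\Gamma)$ are normed by $(1-\Delta_\Gamma)^{s/2}$, and the eigenvalues of $(1-\Delta_\Gamma)^{1/2}$ are called frequencies.

The forms
$$
a_i(u,w)=\int_\Omega\kappa_i\nabla u\cdot\nabla w+\mu_iuw\,dx+\int_\Gamma\rho_iuw\,ds
$$
are coercive on $H^1(\Omega)$. The fields in (1.1) are defined by $a_x(\mathcal Uq,w)=(q,w)$ and $a_m(\mathcal Vp,w)=(p,w)$ for all $w\in H^1(\Omega)$. Elliptic regularity and duality give
$$
\|\mathcal Uq\|_{H^{s+3/2}(\Omega)}+\|\mathcal Vq\|_{H^{s+3/2}(\Omega)}\lesssim\|q\|_{H^s(\Gamma)},\qquad -\tfrac32\le s\le1. \tag{2.1}
$$
We use the embeddings $H^{3/4}(\Omega)\subset L^4(\Omega)$ and $H^{5/2}(\Omega)\subset C^{1/2}(\overline\Omega)$. In particular,
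$$
|M_c(q,p)|\lesssim\|c\|\,\|q\|_{H^{-1/2}(\Gamma)}\|p\|_{H^{-1/2}(\Gamma)}. \tag{2.2}
$$
By the maximum principle, $\mathcal U1$ and $v_0:=\mathcal V1$ are strictly positive on $\overline\Omega$.

Uniform refinement of a fixed curved triangulation gives quasi-uniform, shape regular partitions of $\Omega$. It also gives nested partitions $\mathcal G_\ell$ of $\Gamma$ into $\#\mathcal G_\ell\simeq h_\ell^{1-d}$ patches of diameter at most $h_\ell=2^{-\ell}h_0$. Here $h_0$ is a sufficiently small constant.

### 2.2. Two localization lemmas

In this subsection, $x_0\in\Gamma$ and $B_R=B(x_0,R)$. The first lemma is a variant of the iterated Caccioppoli argument of Bebendorf and Hackbusch [5].

**Lemma 2.2.** *For $0<R\le1$ and $n\in\mathbb N$, there is a space $E(x_0,R)\subset L^2(\Gamma)$ of dimension $O(n^d)$ such that, for $q\perp E(x_0,R)$ and $u\in\{\mathcal Uq,\mathcal Vq\}$:*

*(a) if $q=0$ outside $\overline B_R$, then $\|u\|_{L^4(\Omega\setminus B_{2R})}\lesssim e^{-n}\|q\|$;*

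*(b) if $q=0$ in $B_{2R}$, then $\|u\|_{L^4(\Omega\cap B_R)}\lesssim e^{-n}\|q\|$.*

*Proof.* Let $s=R/(3n)$. Partition $\Omega$ into cells of diameter comparable to, and at most, $\gamma s$, where the constant $\gamma<1$ is fixed below. Then $O(n^d)$ cells meet $B_{2R}$. Let $E(x_0,R)$ be spanned by the Riesz representers of the mean values of $\mathcal Uq$ and $\mathcal Vq$ over these cells.

If $\chi$ is Lipschitz and $\chi q=0$, then $a_i(u,\chi^2u)=0$ for the relevant index $i$, and hence
$$
\|\chi u\|_{H^1(\Omega)}^2\lesssim a_i(\chi u,\chi u)=\int_\Omega\kappa_iu^2|\nabla\chi|^2\,dx.
$$
For (a), set $D_j=\Omega\setminus\overline B_{R+3js}$. For $0\le j<n$, let $\chi_j$ be zero in $B_{R+(3j+1)s}$ and one outside $B_{R+(3j+2)s}$, with $|\nabla\chi_j|\le1/s$. The cells meeting the support of $\nabla\chi_j$ lie in $D_j$, and $u$ has mean zero on each of them. The Poincaré inequality yields
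$$
\|\nabla u\|_{L^2(D_{j+1})}\le\|\chi_ju\|_{H^1(\Omega)}\le C\gamma\,\|\nabla u\|_{L^2(D_j)}.
$$
With $C\gamma\le1/e$ we obtain $\|\chi_{n-1}u\|_{H^1(\Omega)}\lesssim e^{-n}\|q\|$, and (a) follows by embedding. For (b), use the functions $1-\chi_j$ in reverse order. ∎

The second lemma states that any field can be cut off approximately, at polynomial cost. The duality argument is that of quantitative Runge approximation, as in Rüland and Salo [13].

We use the three-spheres inequality [3, Theorem 1.10] in the following form. Let $\kappa$ be Lipschitz, bounded and uniformly positive, and let $\mu$ be bounded. If $\nabla\cdot(\kappa\nabla w)-\mu w=\nabla\cdot F$ in $B(y,4t)$ and $t\le1$, then
$$
\|w\|_{L^2(B(y,2t))}\le C\big(\|w\|_{L^2(B(y,t))}+\|F\|_{L^2}\big)^{\alpha}\big(\|w\|_{L^2(B(y,4t))}+\|F\|_{L^2}\big)^{1-\alpha}, \tag{2.3}
$$
where $C$ and $\alpha\in(0,1)$ do not depend on $y$ or $t$.

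**Lemma 2.3.** *There are $R_0,A_0>0$ with the following property. For $0<\epsilon\le R\le R_0$ and $\|p\|\le1$, there is $\hat p\in L^2(\Gamma)$ with $\|\hat p\|\le\epsilon^{-A_0}$ and*
$$
\|\mathcal V\hat p-\mathcal Vp\|_{L^4(\Omega\cap B_R)}\le\epsilon,\qquad\|\mathcal V\hat p\|_{L^4(\Omega\setminus B_{4R})}\le\epsilon.
$$
*The same holds for $\mathcal U$.*

*Proof. Step 1.* Let $S=B_{4R}\setminus\overline B_R$ and $G=\Omega\setminus S$. Take $f\in L^{4/3}(G)$ of norm one, and let $w$ solve $a_m(w,\phi)=\int_Gf\phi\,dx$ for all $\phi\in H^1(\Omega)$. Since $f\in H^{3/4}(\Omega)'$, we have $\|w\|_{H^{5/4}(\Omega)}\lesssim1$.

Set $\eta=\|w\|_{L^2(\Gamma)}\lesssim1$. Interpolation between $L^2(\Gamma)$ and $H^{3/4}(\Gamma)$ gives $\|w\|_{H^{1/2}(\Gamma)}\lesssim\eta^{1/3}$. Choose $z$ with the same trace as $w$ and $\|z\|_{H^1(\Omega)}\lesssim\eta^{1/3}$. Extend $\tilde w=w-z$ by zero, and extend the coefficients smoothly beyond $\Omega$. For $\phi\in H_0^1(S)$,
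$$
\int_S\kappa_m\nabla\tilde w\cdot\nabla\phi+\mu_m\tilde w\phi\,dx=-a_m(z,\phi).
$$
Thus $\tilde w$ solves the equation required for (2.3) in $S$, with $\|F\|_{L^2}\lesssim\eta^{1/3}$.

*Step 2.* Let $t=R/8$, let $S'=\overline B_{3R}\setminus B_{2R}$, and let $\mathbf n$ be the outer normal at $x_0$. For small $R_0$, the ball $B(x_0+2R\mathbf n,t)$ lies outside $\Omega$, so $\tilde w$ vanishes there. Every $y\in S'$ can be reached from its center by a bounded number of steps in $S'$ of length at most $t$.

Iterating (2.3) gives $\|\tilde w\|_{L^2(B(y,2t))}\lesssim\eta^\theta$ for all $y\in S'$, with a fixed $\theta\in(0,1/3]$. By the Caccioppoli inequality and the bound for $z$,
$$
\|w\|_{H^1(\Omega\cap S')}\lesssim R^{-1}\eta^\theta.
$$

*Step 3.* Let $v=\mathcal Vp$, and let $\chi$ be one in $B_{2R}$ and zero outside $B_{3R}$, with $|\nabla\chi|\le1/R$. Then
$$
\int_Gf\chi v\,dx=a_m(w,\chi v)=(p,\chi w)+\int_\Omega\kappa_m\nabla\chi\cdot(v\nabla w-w\nabla v)\,dx.
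$$
The modulus of the right side is at most $CR^{-2}\eta^\theta\le\epsilon^{-3}\eta^\theta$ if $R_0$ is small. Put $A_0=4/\theta$. Distinguishing the cases $\eta\le\epsilon^{A_0}$ and $\eta>\epsilon^{A_0}$, we find
$$
\Big|\int_Gf\chi v\,dx\Big|\le\epsilon\,\|f\|_{L^{4/3}(G)}+\epsilon^{-A_0}\|w\|_{L^2(\Gamma)}.
$$
Because $\int_Gf\,\mathcal V\hat p\,dx=(w,\hat p)$, the right side is the support function of the weakly compact convex set
$$
\{\mathcal V\hat p+g:\ \|\hat p\|\le\epsilon^{-A_0},\ \|g\|_{L^4(G)}\le\epsilon\}\subset L^4(G).
$$
By the Hahn–Banach theorem, this set contains $\chi v$. ∎

### 2.3. A multilevel splitting

The following construction is in the spirit of the multiscale bases of Tausch and White [16], with the spaces of Lemma 2.2 in the role of moments. We assume $2h_0\le\min(R_0,1)$. Fix $n$, and let $k\ge0$ be the least integer with $r:=2^{k(d-1)}\ge n^d$, so that $r\simeq n^d$.

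For $I\in\mathcal G_\ell$, choose $x_I\in I$ and set $\omega_I=\Omega\cap B(x_I,2h_\ell)$. These sets have bounded overlap on each level, and $\omega_{I'}\subset\omega_I$ if $I'$ is a child of $I$. Let $S_I\subset L^2(I)$ be spanned by

- the restrictions to $I$ of the functions in $E(x_I,h_\ell)$, and
- the discontinuous piecewise affine functions, in reference coordinates, on the patches of $\mathcal G_{\ell+k}$ contained in $I$.

Then $\dim S_I\lesssim r$. Let $P_\ell$ be the $L^2(\Gamma)$-orthogonal projection onto $S_\ell=\bigoplus_IS_I$, and let $W_\ell=\mathcal I-P_\ell$. Both operators commute with multiplication by $1_I$ for $I\in\mathcal G_\ell$. Standard approximation estimates and duality give, for $0\le s\le2$,
$$
\|W_\ell g\|\lesssim h_{\ell+k}^s\|g\|_{H^s(\Gamma)},\qquad\|W_\ell g\|_{H^{-s}(\Gamma)}\lesssim h_{\ell+k}^s\|g\|. \tag{2.4}
$$
Let $g\in L^2(I)$ with $\|g\|\le1$, and let $u\in\{\mathcal UW_\ell g,\mathcal VW_\ell g\}$. By (2.1), (2.4) and Lemma 2.2(a),
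$$
\|u\|_{L^2(\Omega)}\lesssim h_\ell^{3/2},\qquad\|u\|_{L^4(\Omega)}\lesssim h_\ell^{1/2},\qquad\|u\|_{L^4(\Omega\setminus\omega_I)}\lesssim e^{-n}. \tag{2.5}
$$

The operator $\Delta_\ell=P_{\ell+1}-P_\ell=W_\ell-W_{\ell+1}$ acts on $L^2(I)$ as a self-adjoint contraction of rank $O(r)$. Let $\{e_{I\alpha}\}$ be an orthonormal basis of $\Delta_\ell L^2(I)$, and set $\psi_{I\alpha}=\Delta_\ell e_{I\alpha}$. Then $\|\psi_{I\alpha}\|\le1$ and
$$
\Delta_\ell g=\sum_{I,\alpha}(g,e_{I\alpha})\psi_{I\alpha},\qquad
\|\mathcal U\psi_{I\alpha}\|_{L^4(\Omega\setminus\omega_I)}+\|\mathcal V\psi_{I\alpha}\|_{L^4(\Omega\setminus\omega_I)}\lesssim e^{-n}. \tag{2.6}
$$

Finally, let $\Gamma_I$ be the union of the patches in $\mathcal G_\ell$ that meet $B(x_I,4h_\ell)$. Let $\{\phi_{I\beta}\}$ be an orthonormal basis of the $O(r)$-dimensional space
$$
1_{\Gamma_I}(S_\ell+S_{\ell+1})\oplus1_{\Gamma\setminus\Gamma_I}E(x_I,2h_\ell).
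$$
For $p\in S_\ell+S_{\ell+1}$, the remainder $p-\sum_\beta(p,\phi_{I\beta})\phi_{I\beta}$ vanishes on $\Gamma_I$ and is orthogonal to $E(x_I,2h_\ell)$. Using Lemma 2.2(b) in $\omega_I$ and (2.6) outside, we obtain
$$
\Big|M_c(\psi_{I\alpha},p)-\sum_\beta(p,\phi_{I\beta})M_c(\psi_{I\alpha},\phi_{I\beta})\Big|\lesssim e^{-n}\|p\|\,\|c\|. \tag{2.7}
$$
The same estimate holds with the two arguments of $M_c$ interchanged.

## 3. Analysis of tensor product designs

### 3.1. A lower bound for the optimal rank

**Lemma 3.1.** *For small $h>0$, there is a space $X_h\subset L^2(\Omega)$ of dimension $\simeq h^{1-d}$ whose elements are supported within distance $h$ of $\Gamma$ and satisfy $\|\mathcal T(c)\|_{\mathbb{HS}}\gtrsim h^{5/2}\|c\|$. In particular, $N(\delta)\gtrsim\delta^{-2(d-1)/5}$ for small $\delta$.*

*Proof.* The functions $g$ on $\Gamma$ with frequencies at most $1/h$ form a space of dimension $\simeq h^{1-d}$. In boundary normal coordinates $(y,t)$, with $t$ the distance to $\Gamma$, set
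$$
w(y,t)=g(y)\Big(1+t\,\frac{\rho_x(y)}{\kappa_x(y)}\Big)\chi(t/h),
$$
where $\chi\in C_c^\infty([0,1))$ equals one near zero. Then $w$ satisfies the homogeneous Robin condition, and $\|w\|_{H^2(\Omega)}\lesssim h^{-3/2}\|g\|$. For $c=(-\nabla\cdot(\kappa_x\nabla w)+\mu_xw)/v_0$, we have $M_c(q,1)=a_x(w,\mathcal Uq)=(g,q)$. Hence $g\mapsto c$ is injective, and
$$
\|\mathcal T(c)\|_{\mathbb{HS}}\gtrsim\|g\|_{H^{-1}(\Gamma)}\ge h\|g\|\gtrsim h^{5/2}\|c\|.\qquad∎
$$

### 3.2. Reduction of the fine scales

The next lemma shows that on fine scales it suffices to know the response to the constant source and the readings of the constant detector. This is what removes all logarithms from the rank bound.

**Lemma 3.2.** *Let $0\le J\le L$, $e^{-n}\le h_J^3$ and $\|c\|\le1$. Define*
$$
\eta_0=\sup_{\|q\|,\|p\|\le1}|M_c(P_Jq,P_Jp)|,\qquad
\eta_1=\max_{\ell\le L}\sup_{\|q\|\le1}\big(|M_c(P_\ell q,1)|+|M_c(1,P_\ell q)|\big).
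$$
*Then $\|\mathcal T(c)\|_{\mathbb{HS}}\lesssim\eta_0+\eta_1+h_J^3+h_{L+k}^{5/2}$.*

*Proof.* Write $M=M_c$, $H=h_J$, $h=h_{L+k}$ and $W=W_J$, and let $I,I'$ range over the $O(H^{-2})$ patches of $\mathcal G_J$. We estimate the Hilbert–Schmidt norms of the four forms in
$$
M(q,p)=M(P_Jq,P_Jp)+M(Wq,p)+M(q,Wp)-M(Wq,Wp).
$$

*Step 1.* The embedding $H^1(\Gamma)\to L^2(\Gamma)$ has singular values $O(j^{-1/2})$, so it belongs to the Schatten class $S_4$. By Hölder's inequality for Schatten norms, a form of norm $b$ on $L^2\times L^2$ has Hilbert–Schmidt norm $O(b)$ on $H^1\times H^1$. The first form therefore contributes $O(\eta_0)$.

*Step 2.* Let $\dot H^1(I)$ be the space of mean-free $H^1$ functions on $I$, with the gradient norm. By scaling, its embedding into $L^2(I)$ has $S_4$ norm $O(H)$. Since $W$ annihilates patchwise constants, $Wq$ depends only on the mean-free parts of the functions $q|_I$. The map from $q\in H^1(\Gamma)$ to these parts in $\bigoplus_I\dot H^1(I)$ is bounded.

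By (2.5), the norm of $M(W\cdot,W\cdot)$ on $L^2(I)\times L^2(I')$ is $O(H\|c\|_{L^2(\omega_I\cap\omega_{I'})}+e^{-n})$. The squared Hilbert–Schmidt norm of the fourth form is thus bounded by a multiple of
$$
H^4\sum_{I,I'}\big(H^2\|c\|^2_{L^2(\omega_I\cap\omega_{I'})}+e^{-2n}\big)\lesssim H^6.
$$

*Step 3.* Let $\{z_l\}_{l\ge1}$ be an orthonormal basis of $H^1(\Gamma)$, and set $v_l=\mathcal Vz_l$ and $\lambda_{Il}=v_l(x_I)/v_0(x_I)$. Since $\mathcal V:H^1(\Gamma)\to C^{1/2}(\overline\Omega)$ is bounded,
$$
\sum_l\lambda_{Il}^2\lesssim1,\qquad\sum_l|v_l(x)-\lambda_{Il}v_0(x)|^2\lesssim|x-x_I|. \tag{3.1}
$$
By (2.1) with $s=-3/2$, we have $M(q,1)=(g,q)$ for some $g$ with $\|g\|_{H^{3/2}(\Gamma)}\lesssim1$. We split
$$
M(Wq,z_l)=\sum_IM(W1_Iq,\,z_l-\lambda_{Il})+\Big(\sum_I\lambda_{Il}1_IWg,\;q\Big). \tag{3.2}
$$
By the Poincaré inequality on the patches, (2.5) and (3.1), the first part has squared Hilbert–Schmidt norm at most a multiple of
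$$
H^2\sum_{I,l}\Big(H^3\|c(v_l-\lambda_{Il}v_0)\|^2_{L^2(\omega_I)}+e^{-2n}\|c(v_l-\lambda_{Il}v_0)\|^2\Big)\lesssim H^6.
$$
In the second part, write $Wg=W_Lg+(P_L-P_J)g$. The function $\sum_I\lambda_{Il}1_IW_Lg$ has mean zero on every patch of $\mathcal G_{L+k}$, so its $H^{-1}$ norm is at most $Ch$ times its $L^2$ norm. Summing over $l$ and using (3.1) and (2.4), we bound the Hilbert–Schmidt norm of this part by a multiple of
$$
h\|W_Lg\|+\|(P_L-P_J)g\|\lesssim h^{5/2}+\eta_1.
$$
This controls the second form. The third is treated in the same way, with $\mathcal U$ and $\mathcal V$ interchanged. ∎

### 3.3. Multiplexing

We now read all patches of one level simultaneously. Coloring of separated patches is standard in matrix probing; see, e.g., [15]. The encoding is the sum coarray construction from array imaging [10], or equivalently a Khatri–Rao product of Vandermonde matrices [11].

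**Lemma 3.3.** *Let $0<\epsilon\le h_\ell$ and $e^{-n}\le\epsilon^{A_0+1}$. For each $I\in\mathcal G_\ell$, let at most $b$ functions $p_{I\beta}\in L^2(\Gamma)$ with $\|p_{I\beta}\|\le1$ be given. Let $s,t\in\mathbb N$ satisfy $st\ge\#\mathcal G_\ell$. Then there are $O(rs)$ sources and $O(bt)$ detectors in $L^2(\Gamma)$, of norm $O(\epsilon^{-A_0-2})$, such that*
$$
|M_c(\psi_{I\alpha},p_{I\beta})|\lesssim\eta+h_\ell^{-4}\epsilon\qquad\text{for all } I,\alpha,\beta\text{ and }\|c\|\le1.
$$
*Here $\eta$ is the maximum of $|M_c(q,p)|$ over these sources and detectors. The same holds with the roles of sources and detectors interchanged.*

*Proof.* Divide $\mathcal G_\ell$ into $O(1)$ classes such that $|x_I-x_{I'}|\ge10h_\ell$ for distinct patches in a class. It suffices to treat one class, whose patches we label $\nu=0,\dots,B-1$. Then $B\le st$ and $B\lesssim h_\ell^{-2}$. We add zero functions so that $\alpha$ and $\beta$ have the same range for all patches.

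Apply Lemma 2.3 to $p_{\nu\beta}$, with center $x_\nu$ and $R=2h_\ell$, to obtain $\hat p_{\nu\beta}$. Splitting the integral (1.1) into $\omega_{\nu'}$ and its complement and using (2.6), we find, with the Kronecker symbol $\delta_{\nu\nu'}$,
$$
|M_c(\psi_{\nu'\alpha},\hat p_{\nu\beta})-\delta_{\nu\nu'}M_c(\psi_{\nu\alpha},p_{\nu\beta})|\lesssim\epsilon+e^{-n}\epsilon^{-A_0}\le2\epsilon.
$$
Let $\zeta=e^{2\pi i/B}$. As sources and detectors we take the real and imaginary parts of
$$
q^{j}_{\alpha}=\sum_\nu\zeta^{\nu j}\psi_{\nu\alpha}\quad(0\le j<s),\qquad
p^{j'}_{\beta}=\sum_\nu\zeta^{\nu sj'}\hat p_{\nu\beta}\quad(0\le j'<t).
$$
Their number and norms are as claimed, and by bilinearity
$$
M_c(q^j_\alpha,p^{j'}_\beta)=\sum_\nu\zeta^{\nu(j+sj')}M_c(\psi_{\nu\alpha},p_{\nu\beta})+O(B^2\epsilon).
$$
The integers $j+sj'$ include $0,\dots,B-1$. Inverting the discrete Fourier transform proves the estimate. ∎

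### 3.4. Designs of quasi-optimal rank

**Theorem 3.4.** *Let Assumption 2.1 hold. There are $C,A,\delta_0>0$ such that, for $0<\delta\le\delta_0$, one has $N(\delta)\simeq\delta^{-2(d-1)/5}$, and a $(\delta,\delta^{-A})$-complete design of size $(K_1,K_2)$ exists whenever*
$$
K_1K_2\ge C\,N(\delta)\qquad\text{and}\qquad\min(K_1,K_2)\ge C\,|\log\delta|^{d+1}.
$$

*Proof.* Let $D=\delta^{-2(d-1)/5}$. We first construct the designs with $D$ in place of $N(\delta)$.

*Step 1: Construction.* Set $\epsilon=\delta^4$ and $n=\lceil(A_0+1)|\log\epsilon|\rceil$, so that $r\simeq|\log\delta|^d$. Let $J$ and $L$ be minimal with
$$
h_J\le\delta^{1/3},\qquad h_{L+k}\le\delta^{2/5}.
$$
For small $\delta$ we have $J\le L\lesssim|\log\delta|$. The smallness hypotheses of Lemma 3.2, and those of Lemma 3.3 for $\ell\le L$, are satisfied. Moreover,
$$
r\,\#\mathcal G_\ell\simeq2^{-(L-\ell)(d-1)}D. \tag{3.3}
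$$

On each level $\ell<L$, let the family $\{p_{I\beta}\}$ consist of the normalized constant function and, if $\ell<J$, also of the functions $\phi_{I\beta}$. Its size is bounded by $b_\ell$, where $b_\ell\simeq r$ for $\ell<J$ and $b_\ell=1$ otherwise. With $\tau=\sqrt{K_1/K_2}$, apply Lemma 3.3 with
$$
s=\big\lceil\tau\,(b_\ell\,\#\mathcal G_\ell/r)^{1/2}\big\rceil,\qquad t=\big\lceil\tau^{-1}(r\,\#\mathcal G_\ell/b_\ell)^{1/2}\big\rceil.
$$
Apply it once more with sources and detectors interchanged and $\tau$ replaced by $1/\tau$. Finally, add the constant $1$ and an orthonormal basis of $S_0$ to both lists.

*Step 2: Size.* By (3.3) and the choice of $J$,
$$
\sum_{\ell<L}(r\,b_\ell\,\#\mathcal G_\ell)^{1/2}\lesssim\sqrt D+r\,\delta^{-(d-1)/6}\lesssim\sqrt D.
$$
The number of sources is therefore at most a multiple of
$$
\tau\sqrt D+r(L+1)\lesssim K_1\sqrt{D/(K_1K_2)}+|\log\delta|^{d+1}.
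$$
If $C$ is large, there are at most $K_1$ sources. Likewise, there are at most $K_2$ detectors.

*Step 3: Accuracy.* Let $\|c\|\le1$, and let $\eta$ be the maximum of $|M_c(q,p)|$ over all chosen sources and detectors. We use the telescoping identities
$$
\begin{aligned}
M_c(P_\ell q,1)&=M_c(P_0q,1)+\sum_{j<\ell}M_c(\Delta_jq,1),\\
M_c(P_Jq,P_Jp)&=M_c(P_0q,P_0p)+\sum_{j<J}\big[M_c(\Delta_jq,P_{j+1}p)+M_c(P_jq,\Delta_jp)\big],
\end{aligned}
$$
and the analogous identity for $M_c(1,P_\ell q)$. For $\|q\|,\|p\|\le1$, expand the right sides by (2.6) and (2.7). By (3.3), this produces $O(rD)$ terms with bounded coefficients. Each term is a recorded value, a value estimated in Lemma 3.3, or an error $O(e^{-n})$. Since $h_\ell^{-4}\lesssim\delta^{-8/5}$ and $rD\lesssim\delta^{-1}$, it follows that
$$
\eta_0+\eta_1\lesssim rD\,(\eta+\delta^{-8/5}\epsilon)\lesssim\delta^{-1}\eta+\delta.
$$
Lemma 3.2 now gives
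$$
\|\mathcal T(c)\|_{\mathbb{HS}}\lesssim\delta^{-1}\eta+\delta. \tag{3.4}
$$

*Step 4: Smoothing.* All chosen functions have $L^2$ norm at most $\delta^{-a}$, for a fixed $a$. Replace each by its projection onto frequencies at most $\lambda=\delta^{-4a-4}$, and let $\mathcal Q$ belong to the design spanned by the resulting smooth functions.

The projection changes each function by at most $\lambda^{-1/2}\delta^{-a}$ in $H^{-1/2}(\Gamma)$, and the new functions have $H^1$ norm at most $\lambda\delta^{-a}$. By (2.2),
$$
\eta\lesssim\lambda^2\delta^{-2a}\|\mathcal Q\mathcal T(c)\|_{\mathbb{HS}}+\delta^2.
$$
Insert this into (3.4), and run the construction with a sufficiently small constant multiple of $\delta$ in place of $\delta$. This proves (1.3) with $\Lambda=\delta^{-A}$ for a fixed $A$.

Finally, the choice $K_1=K_2\simeq\sqrt D$ and (1.4) show that $N(\delta)\lesssim D$. Lemma 3.1 gives the reverse inequality. ∎

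For the inverse problem, the theorem has the following consequence. Suppose that $\|c^\dagger\|\le1$ and that $\mathcal Q\mathcal T(c^\dagger)$ is recorded with error at most $\delta^{A+1}$. Then every $c$ in the unit ball that fits these data to the same tolerance satisfies $\|\mathcal T(c)-\mathcal T(c^\dagger)\|_{\mathbb{HS}}\le4\delta$.

### 3.5. Noise amplification

**Theorem 3.5.** *Let Assumption 2.1 hold and let $\delta$ be small. Every $(\delta,\Lambda)$-complete design of size $(K_1,K_2)$ satisfies*
$$
\Lambda^2\,(K_1+K_2)\gtrsim N(\delta).
$$
*Conversely, there is a $(\delta,1)$-complete design with $K_1=K_2\lesssim N(\delta)$.*

*Proof.* Choose $h\simeq\delta^{2/5}$ in Lemma 3.1 such that $\|\mathcal T(c)\|_{\mathbb{HS}}\ge2\delta\|c\|$ on $X_h$. Divide $\mathbb R^d$ into cubes of side $\gamma h$, with $\gamma\ge1$. Only $O((\gamma h)^{1-d})$ cubes meet the $h$-neighborhood of $\Gamma$. For a sufficiently large constant $\gamma$, we can therefore find $N'\simeq N(\delta)$ orthonormal functions $c_i\in X_h$ that are orthogonal to all piecewise polynomials of degree four. By (1.3), $\delta\le\Lambda\|\mathcal Q\mathcal T(c_i)\|_{\mathbb{HS}}$ for each $i$.

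Let $u_j$ and $v_l$ be the fields of $H^1(\Gamma)$-orthonormal bases of the design, extended to $H^{5/2}(\mathbb R^d)$ by a fixed extension operator. Let $\pi$ be the $L^2$ projection onto piecewise quadratics. By (2.1) and the $L^\infty$ stability of $\pi$,
$$
\|u_j-\pi u_j\|+\|v_l-\pi v_l\|\lesssim h^{5/2}\simeq\delta,\qquad\sup_x\Big(\sum_j|\pi u_j(x)|^2+\sum_l|v_l(x)|^2\Big)\lesssim1.
$$
Since $c_i\perp\pi u_j\,\pi v_l$, Bessel's inequality yields
$$
\frac{N'\delta^2}{\Lambda^2}\le\sum_i\|\mathcal Q\mathcal T(c_i)\|^2_{\mathbb{HS}}\le\sum_{j,l}\|(u_j-\pi u_j)v_l+\pi u_j\,(v_l-\pi v_l)\|^2\lesssim(K_1+K_2)\,\delta^2.
$$

For the converse, use the first $K$ eigenfunctions of $\Delta_\Gamma$ as sources and detectors, and let $P$ project onto their span. By (2.1), $\|\mathcal U(\mathcal I-P)\|_{H^1(\Gamma)\to L^2(\Omega)}\lesssim K^{-5/(2d-2)}$. Moreover, $\sum_l\|c\,\mathcal Vz_l\|^2\lesssim\|c\|^2$ for any orthonormal basis $\{z_l\}$ of $H^1(\Gamma)$. Both bounds also hold with $\mathcal U$ and $\mathcal V$ interchanged. Hence
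$$
\|\mathcal T(c)-\mathcal Q\mathcal T(c)\|_{\mathbb{HS}}\lesssim K^{-5/(2d-2)}\|c\|,
$$
and $K\simeq N(\delta)$ suffices. ∎

For $K_1=K_2=K$, the optimal order is thus $K\simeq N(\delta)$ if $\Lambda$ must stay bounded, and $K\simeq\sqrt{N(\delta)}$ if it may grow polynomially. In the second case, necessarily $\Lambda\gtrsim N(\delta)^{1/4}$.

**Remark 3.6.** Theorem 3.4 has no analogue under the abstract assumptions of [8]. Let $\mathcal U$ and $\mathcal V$ have singular values $j^{-\alpha}$ with $\alpha>1/2$, let $c$ range over all Hilbert–Schmidt operators, and let $\mathcal D(c)=c$. The singular values of $\mathcal T$ are $(jl)^{-\alpha}$, so $N(\delta)\simeq\delta^{-1/\alpha}|\log\delta|$.

Given $K_1$ sources, choose a unit vector orthogonal to their fields in the span of the first $K_1+1$ left singular vectors of $\mathcal U$. Its tensor product $c$ with the first left singular vector of $\mathcal V$ satisfies $\mathcal Q\mathcal T(c)=0$ and $\|\mathcal T(c)\|_{\mathbb{HS}}\ge(K_1+1)^{-\alpha}$. The same argument applies to the detectors, so completeness forces $K_1K_2\gtrsim\delta^{-2/\alpha}$.

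## 4. Concentrations supported away from the boundary

As noted in [8], the ranks become polylogarithmic if $c$ vanishes near $\Gamma$. Theorem 3.4 is then far from sharp. We treat this regime for homogeneous media in three dimensions. In this section, $N(\delta)$ and (1.3) refer to $c\in L^2(\Omega_0)$, where $\Omega_0\Subset\Omega$ is open and nonempty, and constants may depend on $\Omega_0$.

**Theorem 4.1.** *Let Assumption 2.1 hold with $d=3$ and constant $\kappa_i,\mu_i$. There are $C,A>0$ such that, for small $\delta$, one has $N(\delta)\simeq|\log\delta|^3$, and a $(\delta,\delta^{-A})$-complete design exists whenever*
$$
K_1K_2\ge C\,|\log\delta|^3\qquad\text{and}\qquad\min(K_1,K_2)\ge C\,|\log\delta|.
$$
*Conversely, for any $A'\ge0$, every $(\delta,\delta^{-A'})$-complete design satisfies*
$$
K_1K_2\gtrsim|\log\delta|^3\qquad\text{and}\qquad\min(K_1,K_2)\gtrsim(1+A')^{-2}|\log\delta|.
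$$

*Proof.* After a dilation, which changes all norms by fixed factors, we may assume $\overline\Omega\subset(-1,1)^3$. Set $\varkappa_i=\mu_i/\kappa_i$. Any entire solution of $\Delta u=\varkappa_xu$ equals $\mathcal Uq$, where $q$ denotes its Robin data. The norm $\|q\|_{H^1(\Gamma)}$ is bounded by a multiple of $\sup_{B(0,2)}|u|$. The same holds for $\mathcal V$. For $n\in\mathbb N$, define
$$
[c]_n=\max\Big\{\Big|\int c\,e^{i\nu\cdot x}dx\Big|:\ \nu\in\mathbb Z^3,\ |\nu|_\infty\le n\Big\}.
$$

*Step 1: Recovering Fourier coefficients.* We use exponential solutions, in the manner of Calderón [6]. Let $st\ge2n+1$. Every integer $\nu_3\in[-n,n]$ can be written as $j+l$ with
$$
j\in\{0,\dots,s-1\},\qquad l\in\{-n,-n+s,\dots,-n+(t-1)s\},\qquad|j|,|l|\le2n.
$$
With $z=x_1+ix_2$, the functions
$$
u=e^{a_1z+a_2\bar z+ijx_3},\qquad v=e^{b_1z+b_2\bar z+ilx_3}
$$
solve the two equations if $4a_1a_2=\varkappa_x+j^2$ and $4b_1b_2=\varkappa_m+l^2$.

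Given $\xi_1,\xi_2\in\mathbb C$ of modulus $n$, put $a_i=\theta_i\xi_i$ and $b_i=(1-\theta_i)\xi_i$. The two conditions prescribe bounded values for $\theta_1\theta_2$ and $(1-\theta_1)(1-\theta_2)$. They are satisfied by the roots $\theta_1,\theta_2$ of a monic quadratic with bounded coefficients. Thus $|a_i|,|b_i|\lesssim n$, and
$$
\Phi(\xi_1,\xi_2):=\int c\,e^{\xi_1z+\xi_2\bar z+i\nu_3x_3}dx=\int c\,uv\,dx.
$$
The Fourier coefficients in $[c]_n$ are values of these functions $\Phi$ in the polydisc $|\xi_1|,|\xi_2|\le n$. The maximum principle gives
$$
[c]_n\le e^{Cn}\|\mathcal T(c)\|_{\mathbb{HS}}. \tag{4.1}
$$

Next, expand $u=\sum_{\ell\in\mathbb Z}u_\ell$ in angular Fourier modes about the $x_3$-axis. For $\ell\ge0$,
$$
u_\ell=a_1^\ell\,z^\ell e^{ijx_3}\sum_{\beta\ge0}\frac{(a_1a_2|z|^2)^\beta}{\beta!\,(\beta+\ell)!},
$$
and $u_{-\ell}$ is obtained by replacing $a_1^\ell z^\ell$ with $a_2^\ell\bar z^\ell$. Each $u_\ell$ is a multiple of a solution that depends only on $j$ and $\ell$. On $B(0,2)$,
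$$
|u_\ell|\le e^{Cn}(Cn)^{|\ell|}/|\ell|!\le e^{C'n-|\ell|}.
$$
The same holds for $v$. Truncating both series at $|\ell|\le C''n$, with a large constant $C''$, changes $\int c\,uv\,dx$ by at most $e^{-n}\|c\|$.

The real and imaginary parts of the Robin data of the retained solutions form a design with $O(ns)$ sources and $O(nt)$ detectors. Applying the maximum principle again, we obtain
$$
[c]_n\le e^{Cn}\|\mathcal Q\mathcal T(c)\|_{\mathbb{HS}}+e^{-n}\|c\|. \tag{4.2}
$$

*Step 2: Completeness.* Let $\|q\|,\|p\|\le1$ and $f=\mathcal Uq\,\mathcal Vp$. By interior analyticity, $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!$ in a fixed neighborhood $\Omega_1\Subset\Omega$ of $\overline\Omega_0$. For each $j\in\mathbb N$, there is $\chi_j\in C_c^\infty(\Omega_1)$ with $\chi_j=1$ on $\Omega_0$ and $|\partial^\alpha\chi_j|\le(Cj)^{|\alpha|}$ for $|\alpha|\le j$; see [9, Theorem 1.4.2].

The Fourier modes of $\chi_jf$ with $|\nu|_\infty>n$ then have total $L^2$ norm $O((Cj/n)^j)$. For $j=\lfloor n/(eC)\rfloor$, this is $O(e^{-\gamma n})$ with a fixed $\gamma>0$. By Step 1 in the proof of Lemma 3.2,
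$$
\|\mathcal T(c)\|_{\mathbb{HS}}\lesssim n^{3/2}[c]_n+e^{-\gamma n}\|c\|.
$$
Take $n$ to be a large multiple of $|\log\delta|$, with $s\simeq K_1/n$ and $t\simeq K_2/n$. Together with (4.2), this proves the existence statement. By (1.4), it also shows $N(\delta)\lesssim|\log\delta|^3$.

*Step 3: Lower bound for the product.* Choose a cube $Q\subset B(y,R)$ with $B(y,2R)\subset\Omega_0$. Let $X_n$ consist of the functions $c=1_Qf$, where $f$ is a real trigonometric polynomial of degree at most $n$ in each variable. Then $\dim X_n=(2n+1)^3$.

The classical Remez inequality for trigonometric polynomials, applied in each variable, gives $\|f\|_{L^2((-\pi,\pi)^3)}\le e^{Cn}\|f\|_{L^2(Q)}$. Hence $\|c\|^2=\int cf\,dx\le e^{C'n}\|c\|\,[c]_n$. By (4.1), we can now choose a new value $n\simeq|\log\delta|$ such that
$$
\|\mathcal T(c)\|_{\mathbb{HS}}\ge3\delta\|c\|\qquad\text{for } c\in X_n. \tag{4.3}
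$$
Thus $K_1K_2\ge N(\delta)\gtrsim|\log\delta|^3$ for every complete design.

*Step 4: Lower bound for each factor.* Expand $\mathcal Vp$ in spherical harmonics about $y$. The radial factor of degree $\ell$ is $|x-y|^\ell$ times a positive nondecreasing function. Comparison with the ball $B(y,2R)$ shows that the terms of degree at least $L$ have total norm $O(2^{-L}\|p\|)$ in $L^2(B(y,R))$. The remaining terms lie in a fixed space $Z_L$ of dimension $L^2$.

Suppose that $K_1L^2<(2n+1)^3$. Then there is $c\in X_n$ with $\|c\|=1$ such that $c\,\mathcal Uy_j\perp Z_L$ for all orthonormal sources $y_j$ of the design. Since $\|\mathcal Uy_j\|_{L^\infty}\lesssim1$,
$$
\|\mathcal Q\mathcal T(c)\|_{\mathbb{HS}}\lesssim\sqrt{K_1}\,2^{-L}\lesssim n^{3/2}2^{-L}.
$$
For a suitable $L\simeq(1+A')|\log\delta|$, the left side is at most $\delta^{A'+1}$. Then (1.3) contradicts (4.3). Hence $K_1\ge(2n+1)^3/L^2$, and the same argument applies to $K_2$. ∎

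In this setting, $O(|\log\delta|^{3/2})$ sources and as many detectors suffice. Alternatively, one may use $O(|\log\delta|)$ sources and $O(|\log\delta|^2)$ detectors.

## 5. Summary

For fluorescence tomography with smooth domains and coefficients, the tensor product structure of the measurements is compatible with quasi-optimal rank. Above a polylogarithmic threshold, sources can be traded for detectors freely, and only the product of their numbers matters. The reduction has a necessary cost in stability, quantified in Theorem 3.5.

The results concern existence and asymptotic size, and we have not analyzed the cost of computing the designs. The exponent $A$ in Theorem 3.4 comes from the three-spheres inequality, and its optimal value remains open. So does the optimal threshold for $\min(K_1,K_2)$ when the concentration reaches the boundary. For homogeneous media in three dimensions and polynomial stability, Theorems 3.4 and 4.1 place it between $|\log\delta|$ and $|\log\delta|^4$.
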